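# Optimal deterministic algorithms for series of mappings and the split equality common fixed point problem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study weighted series of mappings in Hilbert space when the terms can only be evaluated one at a time. For every sequence of weights, we determine up to absolute constants the smallest worst-case residual that a deterministic algorithm can guarantee with $n$ evaluations in infinite dimensions. We do this for nonexpansive mappings with uniformly bounded initial displacements whose series has a fixed point, and for demicontractive mappings that satisfy the demiclosedness condition and have a common fixed point. In particular, an $\varepsilon$-fixed point of the average of $N$ nonexpansive mappings costs $\Theta(\varepsilon^{-1}+N\varepsilon^{-1/2})$ evaluations, against $N\varepsilon^{-1}$ for Halpern's iteration. An infinite series of nonexpansive mappings admits the rate $O(1/n)$ of a single mapping exactly when its ordered weights are $O(i^{-2})$. Applied to a solvable split equality common fixed point problem, the algorithms converge strongly.

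2020 *Mathematics Subject Classification.* 47H09, 47J25, 68Q17, 90C25.

*Key words and phrases.* Split equality problem, infinite family, nonexpansive mapping, demicontractive mapping, oracle complexity, strong convergence.

## 1. INTRODUCTION

Split feasibility problems describe inverse problems whose constraints lie in several spaces, as happens in the planning of radiation therapy [4]. Let $X_1,X_2,X_3$ be real Hilbert spaces, and let $A:X_1\to X_3$ and $B:X_2\to X_3$ be bounded linear operators. Moudafi and Al-Shemas [15] introduced the problem of finding fixed points $x^*,y^*$ of two given mappings with $Ax^*=By^*$. Eslamian [8] treated its version for infinite families, the *split equality common fixed point problem*:

$$\text{find } x^*\in\bigcap_{i=1}^\infty Fix(S_i),\quad y^*\in\bigcap_{i=1}^\infty Fix(T_i)\quad\text{with}\quad Ax^*=By^*. \tag{1.1}$$

For $k$-demicontractive mappings, every step of his algorithm evaluates operators of the form

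$$F=\sum_{i=1}^\infty\alpha_iG_i,\qquad G_i=\frac{1-k}{2}(I-T_i). \tag{1.2}$$

Series of this kind also occur in string-averaging methods [5].

Hanjing and Suantai [9] pointed out that (1.2) is hard to compute, and asked for an easier algorithm that still converges strongly. Their algorithm uses the first $n$ mappings at step $n$. Each step is then finite, but the steps become more and more expensive, and no rate is given. This leaves the quantitative form of their question open.

**Question.** How many evaluations of individual mappings are needed to make $\|Fx\|$ small, and can a strongly convergent algorithm attain this number?

For one nonexpansive mapping, Halpern's iteration has residual $O(1/n)$, and this is optimal [14, 16]. Applied to an average of $N$ mappings, it needs $O(N/\varepsilon)$ evaluations. We know of no better deterministic bound in the literature. Deterministic block updates are known to converge [6], and rates depending on the weights have been obtained for a particular scheme under error bounds [18]. Randomized methods for finite sums improve the dependence on $N$ [3, 20]. For averages of $N$ smooth convex functions, the deterministic complexity is of order $N/\sqrt\varepsilon$ [19], but the acceleration behind that bound is not available for a nonexpansive mapping.

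We answer the question for deterministic algorithms and all weights. Let $\alpha_1\ge\alpha_2\ge\dots\ge0$ have sum $1$, and put

$$\Delta_n=\frac1{n^2}\Big(\sum_{i\le n}\alpha_i^{1/3}\Big)^3+\sum_{i>n}\alpha_i,\qquad \Gamma_n=\sum_{i}\alpha_i\min\Big\{1,\sqrt{i/n}\Big\}. \tag{1.3}$$

Assume that $F$ has a zero within distance $1$ of the starting point $u$, and that $\|G_iu\|\le1$ for all $i$. In infinite dimensions, the best worst-case value of $\|Fx\|$ after $n$ evaluations has the following order (Theorem 3.3):

- $1/n+\Delta_n$ for nonexpansive or strictly pseudocontractive mappings;
- $\Delta_n$ for metric projections, if $\alpha_1\le1/2$;
- $\Gamma_n$ for demicontractive mappings that satisfy the demiclosedness condition and have a common fixed point.

The first two statements need no common fixed point. When there is one, all three algorithms converge strongly to the common fixed point nearest to $u$. Corollary 3.1 applies the results to (1.1).

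For $N$ equal weights, the first statement gives the complexity $\varepsilon^{-1}+N\varepsilon^{-1/2}$. Thus an average of up to $\varepsilon^{-1/2}$ nonexpansive mappings costs no more than a single mapping, up to a constant factor.

The following conventions are used below.

(i) $C$ and $c$ denote positive absolute constants, which may change from line to line.

(ii) Terms with $\alpha_i=0$ are absent, so finite families are included.

(iii) $\Lambda_n=\sum_{i\le n}\alpha_i^{1/3}$, $\tau_n=\sum_{i>n}\alpha_i$, and $\operatorname{zer}G=\{x:Gx=0\}$.

## 2. PRELIMINARIES

Let $H$ be a real Hilbert space. We write $P_D$ for the metric projection onto a nonempty closed convex set $D$. The point $P_Du$ is the unique $p\in D$ with $\langle u-p,z-p\rangle\le0$ for all $z\in D$.

**Definition 2.1.** A mapping $G:H\to H$ is

(i) *firmly nonexpansive* if $\langle Gx-Gy,x-y\rangle\ge\|Gx-Gy\|^2$ for all $x,y$;

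(ii) a *cutter residual* if $\operatorname{zer}G\neq\emptyset$ and $\langle Gx,x-q\rangle\ge\|Gx\|^2$ for all $x\in H$ and $q\in\operatorname{zer}G$;

(iii) *demiclosed at zero* if $x_n\rightharpoonup x$ and $Gx_n\to0$ imply $Gx=0$.

**Remark 2.1.** Let $0\le k<1$ and $G=\frac{1-k}{2}(I-T)$. Expanding squares shows that $T$ is $k$-demicontractive exactly when $G$ is a cutter residual. Likewise, $T$ is a $k$-strict pseudocontraction exactly when $G$ is firmly nonexpansive. Nonexpansive mappings are the strict pseudocontractions with $k=0$.

We use the following standard facts [2]. The mapping $I-P_D$ is firmly nonexpansive. Firmly nonexpansive mappings are $1$-Lipschitz and demiclosed at zero, and their convex combinations are firmly nonexpansive. The zero set of a cutter residual is closed and convex. A Lipschitz, strongly monotone mapping on $H$ has exactly one zero.

If cutter residuals $G_i$ have a common zero $q$, then $\|G_ix\|\le\|x-q\|$ and

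$$\sum_i\alpha_i\|G_ix\|^2\le\langle Fx,x-q\rangle. \tag{2.1}$$

In that case $\operatorname{zer}F=\bigcap_i\operatorname{zer}G_i$.

**Definition 2.2.** Fix $u\in H$ and $R>0$. A family $(G_i)$ belongs to

(i) $\mathcal N$ if every $G_i$ is firmly nonexpansive, $\sup_i\|G_iu\|\le R$, and $F$ has a zero within distance $R$ of $u$;

(ii) $\mathcal P$ if it belongs to $\mathcal N$ and every $G_i$ has the form $I-P_{D_i}$;

(iii) $\mathcal D$ if the $G_i$ are cutter residuals, are demiclosed at zero, and have a common zero within distance $R$ of $u$.

In each case the series $F$ converges absolutely at every point. The bound on $\|G_iu\|$ in (i) is automatic if there is a common zero within distance $R$ of $u$.

**Definition 2.3.** An *evaluation* returns $G_iv$ for one index $i$ and one point $v$. A *deterministic algorithm* chooses each pair $(i,v)$, and its output, as an arbitrary function of the weights, $u$, $R$ and the earlier answers. For a class $\mathcal C$, we denote by $E_n(\mathcal C)$ the infimum, over such algorithms with $n$ evaluations, of the supremum over $\mathcal C$ of $\|Fx\|/R$, where $x$ is the output.

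**Lemma 2.1.** *We have $n^{-2}\le\Delta_n\le1$ and $\Delta_n\to0$. If $n'\le n\le Ln'$, then $\Delta_{n'}\le2L^3\Delta_n$.*

*Proof.* The first bounds follow from $1-\tau_n\le\Lambda_n^3\le n^2(1-\tau_n)$. For fixed $j$, Hölder's inequality gives $\Lambda_n\le\Lambda_j+n^{2/3}\tau_j^{1/3}$. Hence $\limsup_n\Delta_n\le\tau_j$ for every $j$. Finally, $\Lambda_{n'}^3/n'^2\le L^2\Lambda_n^3/n^2$ and

$$\tau_{n'}-\tau_n\le n\alpha_{n'}\le n(\Lambda_n/n')^3\le L^3\Lambda_n^3/n^2.\qquad\square$$

## 3. MAIN RESULTS

We first construct the algorithms and then prove the matching lower bounds. The basic step is a method for the equation $Mx=0$, where

$$Mx=\sum_{i\in J}\alpha_iG_ix+\mu x+b. \tag{3.1}$$

Here $J$ is finite, the $G_i$ are firmly nonexpansive, $\mu>0$ and $b\in H$.

The method stores an estimate $w_i$ of each term, as SAGA does [7]. It combines this estimate with a centre $c_i$ and a multiplier-type update, in the spirit of the method of partial inverses [17]. Different terms are evaluated at different frequencies, as in gradient sliding [12]. The saving comes from letting all terms move one shared point $z$, with the $i$-th term evaluated at times proportional to the perfect squares.

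**Procedure A.** Let $x\in H$, $\eta>0$ and integers $K_i\ge1$ be given. Put $m_i=\alpha_i/K_i^2$ and start with

$$z(0)=x,\qquad c_i=x,\qquad w_i=G_ix.$$

For $1\le j\le K_i$, call $\big((j-1)^2/K_i^2,\ j^2/K_i^2\big]$ the $j$-th *window* of $i$. During that window put $\ell_i=2j-1$. Between endpoints of windows, let

$$z'(t)=-\eta\Big[\mu z+b+\sum_{i\in J}\alpha_i\Big(w_i+\frac{8}{\ell_i}(z-c_i)\Big)\Big]. \tag{3.2}$$

At the end of the $j$-th window of $i$, let $\bar z$ be the mean of $z$ over that window and let $y$ be the current value of $z$. Evaluate $G_iy$ and update

$$\begin{cases}v=\ell_i(G_iy-w_i)+8(y-c_i),\\[2pt] z\leftarrow z-\eta m_iv,\\[2pt] w_i\leftarrow w_i+\dfrac{\ell_i}{j^2+12}\Big(G_iy-w_i+\dfrac{\bar z-y}{2}\Big),\\[6pt] c_i\leftarrow(\bar z+y)/2.\end{cases} \tag{3.3}$$

Updates due at the same time are made one after another. The output is $x^+=\int_0^1z(t)\,dt$.

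Between updates, (3.2) has the form $z'=-\lambda z+a$ with a scalar $\lambda$, so $z$ and its integral are explicit. If running sums are kept, each update takes a bounded number of vector operations. The procedure uses $\sum_{i\in J}(K_i+1)$ evaluations.

For $G_i=I-P_{D_i}$ we also use an *implicit version*, in which $y$ in (3.3) is the value of $z$ after the update. This requires solving $y+\lambda G_iy=a$ for known $\lambda>0$ and $a\in H$. The projection is constant on the segment from $a$ to $P_{D_i}a$. Therefore $y=a-\frac{\lambda}{1+\lambda}G_ia$ and $G_iy=\frac1{1+\lambda}G_ia$, and one evaluation again suffices.

**Lemma 3.1.** *Let $q$ be the zero of $M$. If $K_i\ge9\eta\alpha_i$ for all $i\in J$, then Procedure A satisfies*

$$\mu\|x^+-q\|^2\le\Big(\frac1{2\eta}+20\sum_{i\in J}\frac{\alpha_i}{K_i^2}\Big)\|x-q\|^2. \tag{3.4}$$

*The implicit version satisfies (3.4) for all $K_i\ge1$.*

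*Proof.* Subtract $q$ from all points, and subtract $G_iq$ from $G_i$ and from $w_i$. Since $Mq=0$, this reduces the claim to the case $q=0$, $b=0$ and $G_i0=0$.

Fix the $j$-th window of $i$ and drop the index $i$. Let $w^+,c^+$ be the updated values, and put

$$d=\frac{\bar z-y}{2},\qquad\delta=Gy-w,\qquad\sigma=j^2+12,$$

$$V_{j-1}=8\|c\|^2+(\sigma-\ell)\|w\|^2,\qquad V_j=8\|c^+\|^2+\sigma\|w^+\|^2.$$

These definitions agree for consecutive windows, since $\sigma-\ell=(j-1)^2+12$. We claim that

$$W:=\ell\langle w,\bar z\rangle+8\langle\bar z-c,\bar z\rangle+\langle v,y\rangle\ \ge\ V_j-V_{j-1}+\frac{\|v\|^2}{2\ell+16}. \tag{3.5}$$

We have $\langle Gy,y\rangle\ge\|w+\delta\|^2$ and

$$\langle\bar z-c,\bar z\rangle+\langle y-c,y\rangle=\|c^+\|^2-\|c\|^2+\|c^+-c\|^2+2\|d\|^2.$$

Using also $w^+=w+(\ell/\sigma)(\delta+d)$, we obtain

$$\begin{aligned}W&\ge\ell\|w+\delta\|^2+2\ell\langle w,d\rangle+8\big(\|c^+\|^2-\|c\|^2+\|c^+-c\|^2+2\|d\|^2\big)\\&=V_j-V_{j-1}+\ell\|\delta\|^2-\frac{\ell^2}{\sigma}\|\delta+d\|^2+8\|c^+-c\|^2+16\|d\|^2.\end{aligned}$$

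Since $\ell^2\le4\sigma$ and $4\ell\le\sigma$, the subtracted term is at most $\frac\ell2\|\delta\|^2+8\|d\|^2$. Moreover $y-c=c^+-c-d$. Hence

$$W\ge V_j-V_{j-1}+\frac\ell2\|\delta\|^2+4\|y-c\|^2.$$

The Cauchy–Schwarz inequality applied to $v=\ell\delta+8(y-c)$ now gives (3.5).

Next we compute the total decrease of $\|z\|^2/(2\eta)$ during the procedure. The term $\mu z$ in (3.2) contributes $\mu\int_0^1\|z\|^2dt$. The window under consideration has length $\ell/K^2$. By Jensen's inequality, the $i$-th summand of (3.2) contributes on this window at least

$$m\big(\ell\langle w,\bar z\rangle+8\langle\bar z-c,\bar z\rangle\big).$$

The jump at its end contributes $m\langle v,y\rangle-\frac12\eta m^2\|v\|^2$. Now

$$\eta m(\ell+8)\le\frac{\eta\alpha(2K+7)}{K^2}\le\frac{9\eta\alpha}{K}\le1.$$

By (3.5), the two contributions together are therefore at least $m(V_j-V_{j-1})$. In the implicit version the jump contributes $m\langle v,y\rangle+\frac12\eta m^2\|v\|^2$, so the same conclusion needs no condition on $K$.

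Sum over all windows. Since $V_K\ge0$ and $V_0=8\|x\|^2+12\|Gx\|^2\le20\|x\|^2$,

$$\frac{\|x\|^2}{2\eta}\ge\mu\int_0^1\|z\|^2dt-20\sum_{i\in J}m_i\|x\|^2.$$

A final use of Jensen's inequality gives (3.4). $\square$

The next lemma turns this reduction of distance into a small residual. It uses recursive regularization [1, 13]. As the regularization grows, we also replace the lighter terms by constants, which prevents a logarithmic loss.

From now on put

$$\mu_n=\frac1n+\Delta_n\quad\text{for the class }\mathcal N,\qquad\mu_n=\Delta_n\quad\text{for the class }\mathcal P.$$

**Lemma 3.2.** *Let $(G_i)$ belong to $\mathcal N$ or $\mathcal P$, and let $q$ be the zero of*

$$M_0x=\sum_{i\le n}\alpha_iG_ix+\mu_n(x-u). \tag{3.6}$$

*From any $x_0\in H$, with between $n$ and $2^{13}n$ evaluations, one can compute a point $\hat x$ such that*

$$\|\hat x-q\|\le\tfrac1{10}\|x_0-q\|,\qquad\|M_0\hat x\|\le3\mu_n\|x_0-q\|.$$

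*Proof.* For $i\le n$ put $\kappa_i=1+n\alpha_i^{1/3}/\Lambda_n$. Then

$$n\le\sum_{i\le n}\kappa_i\le2n,\qquad\sum_{i\le n}\frac{\alpha_i}{\kappa_i^2}\le\frac{\Lambda_n^3}{n^2}\le\mu_n. \tag{3.7}$$

Let $J_s=\{i\le n:\kappa_i\ge2^s\}$ and $\nu_s=4^s\mu_n$. Let $S$ be the first index with $J_S=\emptyset$. We construct operators $M_s$ of the form (3.1), with index set $J_s$ and coefficient $\nu_s$, and denote their zeros by $q_s$.

For $s<S$, apply Procedure A to $M_s$ from $x_s$, with

$$\eta=\frac{576}{\nu_s},\qquad K_i=\big\lceil152\cdot2^{-s}\kappa_i+9\eta\alpha_i\big\rceil.$$

For $\mathcal P$, use the implicit version and omit the term $9\eta\alpha_i$. Call the output $x_{s+1}$. Since $20/152^2\le1/1152$, (3.4) and (3.7) give

$$\|x_{s+1}-q_s\|\le\frac{r_s}{24},\qquad\text{where } r_s=\|x_s-q_s\|.$$

Then evaluate $G_ix_{s+1}$ for $i\in J_s\setminus J_{s+1}$ and define

$$M_{s+1}x=M_sx+3\nu_s(x-x_{s+1})-\sum_{i\in J_s\setminus J_{s+1}}\alpha_i(G_ix-G_ix_{s+1}).$$

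The last operator has the form $M_Sx=\nu_Sx+b$ with $b$ known. We return its zero $\hat x=q_S$.

By (3.7), the weights in $J_s\setminus J_{s+1}$ have sum at most $\nu_{s+1}$. Consequently

$$\|M_{s+1}x-M_sx\|\le2\nu_{s+1}\|x-x_{s+1}\|\qquad(x\in H). \tag{3.8}$$

Take $x=q_s$. Since $M_{s+1}$ is $\nu_{s+1}$-strongly monotone, $\|q_{s+1}-q_s\|\le r_s/12$. It follows that

$$r_{s+1}\le\frac{r_s}{8},\qquad\|\hat x-q_s\|\le\frac{r_s}{12}\cdot\frac87\le\frac{r_s}{10}.$$

The case $s=0$ is the first assertion. Summing (3.8) at $x=\hat x$ gives the second:

$$\|M_0\hat x\|\le\sum_{s=1}^S2\nu_s\cdot\frac{11}{10}r_s\le3\mu_nr_0.$$

Stage $0$ uses at least $n$ evaluations. For $\mathcal N$, the run of Procedure A at stage $s$ uses at most $154\cdot2^{-s}\cdot2n+5184/\nu_s$ evaluations, and $1/\nu_s\le4^{-s}n$. For $\mathcal P$ the second term is absent. Forming all the operators $M_{s+1}$ takes at most $n$ further evaluations. The total is at most $(616+6912+1)n<2^{13}n$. $\square$

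We can now define the algorithm for $\mathcal N$ and $\mathcal P$. Put $y_{-1}=u$. For $m\ge0$, let $y_m$ be the point given by Lemma 3.2 with $n=2^m$, starting from $y_{m-1}$. Let $x_n$ be the last of these points that is available after $n$ evaluations in total. The algorithm does not use $R$.

**Theorem 3.1.** *If $(G_i)$ belongs to $\mathcal N$ or $\mathcal P$, then*

$$\|x_n-u\|\le5R,\qquad\|Fx_n\|\le CR\mu_n\qquad(n\ge1).$$

*If in addition the $G_i$ have a common zero, or $\tau_n/\mu_n\to0$, then $x_n$ converges strongly to $p=P_{\operatorname{zer}F}\,u$.*

*Proof.* Consider the round with $n=2^m$, and write $q_m$ for the zero of (3.6). Since $\tau_n\le\mu_n$ and $\|G_ix\|\le R+\|x-u\|$,

$$\|M_0x-Fx\|\le\mu_n\big(R+2\|x-u\|\big). \tag{3.9}$$

Taking $x=p$ and using strong monotonicity gives $\|q_m-p\|\le3R$. Hence $\|q_m-u\|\le4R$.

If $\|y_{m-1}-u\|\le5R$, then $\|y_{m-1}-q_m\|\le9R$. Lemma 3.2 and (3.9) then give

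$$\|y_m-u\|\le5R,\qquad\|Fy_m\|\le(27+11)R\mu_{2^m}.$$

By induction these bounds hold for all $m\ge0$.

If $x_n=y_m$ with $m\ge0$, the evaluation counts show that $2^m\le n<2^{m+15}$. Lemma 2.1 then gives $\mu_{2^m}\le C\mu_n$. If $y_0$ is not yet available, then $n<2^{13}$ and $\|Fx_n\|=\|Fu\|\le R\le CR\mu_n$. This proves the rate.

For the convergence, return to $n=2^m$. Strong monotonicity of $M_0$ and $Fp=0$ give

$$\|q_m-p\|^2\le\Big\langle u-p+\frac1{\mu_n}\sum_{i>n}\alpha_iG_ip,\ q_m-p\Big\rangle. \tag{3.10}$$

If there is a common zero, then $G_ip=0$ for all $i$, by (2.1). If $\tau_n/\mu_n\to0$, the term containing the sum tends to $0$, because $\|G_ip\|\le2R$.

By (3.9), $Fq_m\to0$. So every weak cluster point of $(q_m)$ lies in $\operatorname{zer}F$, and $\limsup_m\langle u-p,q_m-p\rangle\le0$. Thus (3.10) yields $q_m\to p$. Finally,

$$\|y_m-p\|\le\tfrac1{10}\|y_{m-1}-p\|+\tfrac{11}{10}\|q_m-p\|,$$

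so $y_m\to p$. $\square$

Demicontractive mappings may be discontinuous, and a different algorithm is needed. It combines Haugazeau's step [10] with a threshold that depends on the index.

**Theorem 3.2.** *There is a deterministic algorithm, using the bound $R$, with the following property. For every family in $\mathcal D$, its point $x_n$ after $n$ evaluations satisfies $\|Fx_n\|\le\sqrt8\,R\,\Gamma_n$, and $x_n$ converges strongly to $p=P_{\operatorname{zer}F}\,u$.*

*Proof.* Start with $x=u$. In round $m=0,1,\dots$, put $n=2^m$ and evaluate $G_1x,\dots,G_nx$ in order. As soon as some $g=G_ix$ satisfies $\|g\|^2>iR^2/n$, replace $x$ by the projection $x^+$ of $u$ onto

$$\{z:\langle z-x,u-x\rangle\le0\}\cap\{z:\langle g,x-z\rangle\ge\|g\|^2\},$$

and begin the scan again. When a scan is completed, put $y_m=x$ and go to the next round. Define $x_n$ from the $y_m$ as before.

By induction, both half-spaces contain $\operatorname{zer}F$. Therefore

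$$\|x-u\|^2+\|x-p\|^2\le\|p-u\|^2\le R^2, \tag{3.11}$$

$$\|x^+-u\|^2\ge\|x-u\|^2+\|x^+-x\|^2\ge\|x-u\|^2+\|g\|^2.$$

An interrupted scan of length $i$ thus increases $\|x-u\|^2$ by more than $iR^2/n$. The interrupted scans of a round have total length at most $n$, so the round uses at most $2n$ evaluations.

By the stopping rule and (3.11),

$$\|G_iy_m\|\le R\min\{1,\sqrt{i/2^m}\}\qquad\text{for all } i.$$

If $x_n=y_m$ with $m\ge0$, then $n<2^{m+3}$, and the stated rate follows. Otherwise $n=1$, and $\|Fu\|\le R=R\Gamma_1$.

By demiclosedness, every weak cluster point of $(y_m)$ lies in $\operatorname{zer}F$. Hence $\liminf_m\|y_m-u\|\ge\|p-u\|$, and (3.11) gives $y_m\to p$. $\square$

We turn to the lower bounds. Woodworth and Srebro [19] hide a solution along a chain of coordinates, arranged so that the term being evaluated does not contain the next link. We use this idea. To obtain the exact order for unequal weights, we must control all evaluation frequencies at once, for an arbitrary order of evaluation. The next lemma does this. The last step of its proof is an argument of John–Nirenberg type [11].

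**Lemma 3.3.** *Let $n\ge2$ and $\alpha_2>0$, and let $i_1,\dots,i_n$ be any indices. There are Lipschitz functions $\varphi_i$ on $[0,2n]$, only finitely many of them nonzero, such that*

$$\sum_i\varphi_i=1\ \text{ on }[0,n],\qquad\varphi_i(2n)=0,\qquad\varphi_{i_s}(s)=0\quad(1\le s\le n),$$

*and*

$$\sum_i\frac1{\alpha_i}\int_0^{2n}\varphi_i'(t)^2\,dt\le Cn\Big(\sum_{i=2}^n\alpha_i^{1/3}\Big)^{-3}. \tag{3.12}$$

*Proof.* Put $a_i=\alpha_i^{1/3}$ for $i\ge2$, and $a_1=a_2$. Define

$$\beta_2=80a_2,\qquad\beta_j=\beta_{j-1}+a_j,\qquad\omega_j=\beta_{j-1}/a_j\in[80,\infty]\qquad(j\ge3).$$

The sequence $\omega_j$ is nondecreasing and tends to infinity. Let $N\ge2$ be the largest integer such that $\omega_j\le80n$ for $3\le j\le N$, and put $\beta=\beta_N$. Since $a_{N+1}<\beta/(80n)$,

$$\sum_{i\le N}a_i\le\beta,\qquad\sum_{i=2}^na_i\le2\beta.$$

It therefore suffices to bound the left side of (3.12) by $Cn/\beta^3$.

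**Step 1: construction.** Let $d_i(t)$ be the distance from $t$ to $\{s:i_s=i\}$, taken to be infinite if this set is empty. For $3\le j\le N$ and $2\le i\le N$ put

$$h_j=\frac2{\omega_j}\min\Big\{1,\frac{80d_j}{\omega_j}\Big\},\qquad Q_i=\exp\Big(-\sum_{i<j\le N}h_j\Big).$$

Define

$$f_1=Q_2\min\{1,d_1\},\qquad f_2=Q_2-f_1,\qquad f_i=Q_i-Q_{i-1}=Q_i(1-e^{-h_i})\quad(3\le i\le N),$$

and $f_i=0$ for $i>N$. These functions are nonnegative and their sum is $Q_N=1$. Also $f_{i_s}(s)=0$. When $i_s=2$, this holds because $d_1(s)\ge1$. Hence

$$\varphi_i(t)=f_i(t)\min\{1,2-t/n\}$$

has the first three properties, and $|\varphi_i'|\le|f_i'|+f_i/n$ almost everywhere.

**Step 2: a pointwise bound.** Put

$$\rho=\sum_{j=3}^N\frac1{\omega_j}\mathbf 1_{\{d_j\le\omega_j/80\}}.$$

We have $\sum_{i<j\le N}h_j\ge2\sum_{i<j\le N}\omega_j^{-1}-2\rho$ and $\omega_j^{-1}\ge\log(\beta_j/\beta_{j-1})$. Therefore

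$$Q_i\le e^{2\rho}(\beta_i/\beta)^2. \tag{3.13}$$

Moreover, $|h_j'|\le160\,\omega_j^{-2}\mathbf 1_{\{d_j\le\omega_j/80\}}$ almost everywhere. For $3\le i\le N$, monotonicity of $\omega_j$ and the bound $\omega_i\le80n$ give

$$|f_i'|\le Q_i\Big(|h_i'|+h_i\sum_{i<j\le N}|h_j'|\Big)\le\frac{160(1+2\rho)Q_i}{\omega_i^2},\qquad\frac{f_i}{n}\le\frac{160\,Q_i}{\omega_i^2}.$$

For $i=1,2$ we have $|f_i'|\le(1+2\rho)Q_2$ and $f_i\le Q_2$. Now use (3.13), together with $\beta_2=80a_2$ and $\beta_i\le2\omega_ia_i$ for $3\le i\le N$. This gives

$$|\varphi_i'|\le Ce^{4\rho}(a_i/\beta)^2\qquad(i\le N).$$

Since $a_i^3\le\alpha_i$, it follows that

$$\sum_i\frac{\varphi_i'^2}{\alpha_i}\le\frac{Ce^{8\rho}}{\beta^4}\sum_{i\le N}a_i\le\frac{Ce^{8\rho}}{\beta^3}. \tag{3.14}$$

**Step 3: exponential integrability.** For each $s$ with $3\le i_s\le N$, put

$$r_s=\frac{\omega_{i_s}}{80}\ge1,\qquad\chi_s=\frac1{80r_s}\mathbf 1_{[s-r_s,\,s+r_s]}.$$

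Then $\rho\le\sum_s\chi_s$. Expand the $k$-th power of this sum. At the cost of a factor $k!$, we may keep only the tuples with $r_{s_1}\ge\dots\ge r_{s_k}$. For such a tuple,

$$\int_{\mathbb R}\chi_{s_1}\cdots\chi_{s_k}\,dt\le\frac1{40}\prod_{j<k}\frac1{80r_{s_j}}.$$

The integral vanishes unless $|s_{j+1}-s_j|\le2r_{s_j}$ for all $j<k$. Given $s_j$, this leaves at most $5r_{s_j}$ choices of the integer $s_{j+1}$. Summing successively over $s_k,s_{k-1},\dots,s_1$, we get

$$\int_{\mathbb R}\rho^k\,dt\le k!\,n\,16^{-k}\qquad(k\ge1).$$

Thus $\int_0^{2n}e^{8\rho}dt\le2n+n\sum_{k\ge1}2^{-k}=3n$. Integrating (3.14) finishes the proof. $\square$

**Theorem 3.3.** *Let $H$ be infinite-dimensional. For all weights $\alpha_1\ge\alpha_2\ge\dots\ge0$ with sum $1$, and all $n\ge1$,*

$$c\Big(\frac1n+\Delta_n\Big)\le E_n(\mathcal N)\le C\Big(\frac1n+\Delta_n\Big),$$

$$c(1-\alpha_1)\Delta_n\le E_n(\mathcal P)\le C\Delta_n,\qquad c\,\Gamma_n\le E_n(\mathcal D)\le C\,\Gamma_n.$$

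*The lower bounds already hold for families with a common zero.*

*Proof.* The upper bounds are Theorems 3.1 and 3.2. For the lower bounds, take $u=0$ and $R=1$, and fix an algorithm. We may assume that it makes exactly $n$ distinct queries $(i_s,v_s)$. Let $x$ be its output.

We choose orthonormal vectors $e_1,\dots,e_{2n}$ while the algorithm runs. After receiving query $s$, we choose $e_s$ orthogonal to $v_1,\dots,v_s$. After receiving $x$, we choose $e_{n+1},\dots,e_{2n}$ orthogonal to $x$ and to all query points. Thus

$$\langle v_s,e_t\rangle=0\quad(t\ge s),\qquad\langle x,e_t\rangle=0\quad(t>n).$$

The common zero will be the unit vector $p=(2n)^{-1/2}\sum_{t=1}^{2n}e_t$. In each construction below, the answer to query $s$ depends only on the choices made up to that query. The final family is therefore consistent with the whole run.

**Case 1: one nonexpansive mapping.** This is the standard shift example (compare [16]). Let $Ue_t=e_{t+1}$ for $t<2n$, and let $U$ vanish on the orthogonal complement of $e_1,\dots,e_{2n-1}$. Put

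$$Tv=Uv+(2n)^{-1/2}e_1,\qquad G_i=\tfrac12(I-T)\quad\text{for all }i.$$

Then $T$ is nonexpansive, $Tp=p$, and $Tv_s$ involves only $e_1,\dots,e_s$. Since $\langle x,e_{2n}\rangle=0$, we have $\langle x-Tx,p\rangle=-1/(2n)$. Hence

$$E_n(\mathcal N)\ge\frac1{4n}. \tag{3.15}$$

**Case 2: projections.** For each $i$, divide $\{1,\dots,2n\}$ into consecutive blocks by cutting after every $s$ with $i_s=i$. Let $L_i$ consist of the points whose coordinates $\langle\cdot,e_t\rangle$ are constant on each block and equal to $(2n)^{-1/2}$ on the first block. Let $D_i$ be the intersection of this closed affine subspace with the closed unit ball. Put $G_i=I-P_{D_i}$. Every $D_i$ contains $p$.

The projection onto $L_i$ resets the coordinates in the first block and averages those in each other block. If $i=i_s$, there is a cut after $s$, and all later coordinates of $v_s$ vanish. Hence $P_{L_i}v_s$ and $o=P_{L_i}0$ are determined at query $s$. The set $D_i$ is the ball in $L_i$ with centre $o$ and radius $(1-\|o\|^2)^{1/2}$. So $P_{D_i}v_s$ is determined as well.

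Put

$$\mathcal E=\sum_i\alpha_i\operatorname{dist}(x,L_i)^2,\qquad\Delta_n'=\frac1{n^2}\Big(\sum_{i=2}^n\alpha_i^{1/3}\Big)^3+\tau_n.$$

We show that $\mathcal E\ge c\Delta_n'$. An index that is never queried has only one block, so $\operatorname{dist}(x,L_i)^2\ge1/2$. These indices have total weight at least $\tau_n$. Thus $\mathcal E\ge\tau_n/2$, which is enough if $n=1$ or $\alpha_2=0$.

Otherwise take the functions of Lemma 3.3 and put $\delta_{it}=\varphi_i(t)-\varphi_i(t-1)$. For $t\le n$ we have $\sum_i\delta_{it}=0$, and for $t>n$ we have $\langle x,e_t\rangle=0$. Therefore

$$\sum_{i,t}\delta_{it}\langle x,e_t\rangle=0.$$

The sum of $\delta_{it}$ over the first block of $i$ is $-\varphi_i(0)$, and over every other block it is $0$. Consequently

$$\sum_{i,t}\delta_{it}\langle x-P_{L_i}x,e_t\rangle=(2n)^{-1/2}\sum_i\varphi_i(0)=(2n)^{-1/2}.$$

By the Cauchy–Schwarz inequality,

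$$\frac1{2n}\le\mathcal E\sum_i\frac1{\alpha_i}\int_0^{2n}\varphi_i'^2\,dt.$$

Together with (3.12) and $\mathcal E\ge\tau_n/2$, this proves $\mathcal E\ge c\Delta_n'$.

The point $x-Fx=\sum_i\alpha_iP_{D_i}x$ lies in the unit ball. By (2.1),

$$\mathcal E\le\|Fx\|\,\|x-p\|\le\|Fx\|\big(\|Fx\|+2\big).$$

Since $\Delta_n'\le1$, we conclude that

$$E_n(\mathcal N)\ge E_n(\mathcal P)\ge c\Delta_n'.$$

Finally, $\Delta_n\le4\alpha_1/n^2+4\Delta_n'$. Combined with (3.15), this gives the lower bound for $\mathcal N$. Combined with $\Delta_n'\ge(1-\alpha_1)/n^2$, it gives $(1-\alpha_1)\Delta_n\le4\Delta_n'$, and hence the lower bound for $\mathcal P$.

**Case 3: cutter residuals.** When a point $v$ first occurs as a query point or as the output, choose a unit vector $h_v$ orthogonal to $v$ and to the $e_t$ chosen so far. Choose all later $e_t$ orthogonal to $h_v$ as well. For a nonempty set $K$ of indices $t$ with $e_t\perp v$, put

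$$g(v,K)=(8n)^{-1/2}\Big(\sqrt{|K|}\,h_v-\sum_{t\in K}e_t\Big).$$

Then

$$\langle g(v,K),v-p\rangle=\frac{|K|}{4n}=\|g(v,K)\|^2. \tag{3.16}$$

Answer query $s$ by $g\big(v_s,\{t\le s:v_t=v_s\}\big)$. At the end, let $K=\{t\le n:v_t=x\}$, and list the mappings that were not evaluated at $x$. Give the $l$-th of them the value

$$g\big(x,\ K\cup\{n+1,\dots,n+\min(l,n)\}\big)$$

at $x$. In all remaining cases put $G_iv=v-p$.

Each $G_i$ differs from $v\mapsto v-p$ at only finitely many points. These points are different from $p$, and the values there are nonzero. So $G_i$ is demiclosed at zero, and by (3.16) it is a cutter residual with the single zero $p$.

By construction, there are distinct positive integers $r_i$ such that

$$\langle G_ix,h_x\rangle\ge8^{-1/2}\min\{1,\sqrt{r_i/n}\}.$$

Since the weights are nonincreasing, the weighted sum of the right sides is smallest when $r_i=i$. Hence $\|Fx\|\ge\Gamma_n/\sqrt8$. $\square$

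We now return to problem (1.1). Let $H=X_1\times X_2$ and $L(x,y)=Ax-By$. Fix $k_1,k_2\in[0,1)$, and choose $\gamma>0$ with $\gamma(\|A\|^2+\|B\|^2)\le1$. Put

$$G_0=\gamma L^*L,\qquad G_i(x,y)=\Big(\frac{1-k_1}2(x-S_ix),\ \frac{1-k_2}2(y-T_iy)\Big),\qquad\Phi=G_0+\sum_{i\ge1}\alpha_iG_i.$$

An evaluation now applies either one pair $S_i,T_i$, or each of $A,B,A^*,B^*$ once.

**Corollary 3.1.** *Let all $\alpha_i$ be positive, and let the solution set $\Omega$ of (1.1) contain a point within distance $R$ of $u\in H$. In each of the following cases there is a deterministic algorithm whose point $(x_n,y_n)$ after $n$ evaluations converges strongly to $P_\Omega u$.*

*(i) The $S_i$ are $k_1$-demicontractive, the $T_i$ are $k_2$-demicontractive, all $I-S_i$ and $I-T_i$ are demiclosed at zero, and $R$ is known. In this case*

$$\|\Phi(x_n,y_n)\|\le CR\,\Gamma_n.$$

*(ii) The $S_i$ and $T_i$ are $k_1$- and $k_2$-strict pseudocontractions. In this case*

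$$\|\Phi(x_n,y_n)\|\le CR\Big(\frac1n+\Delta_n\Big),$$

$$\gamma\|Ax_n-By_n\|^2+\sum_{i\ge1}\alpha_i\|G_i(x_n,y_n)\|^2\le CR^2\Big(\frac1n+\Delta_n\Big).$$

*If $X_1$ is infinite-dimensional, no deterministic algorithm improves the order of either bound on $\|\Phi(x_n,y_n)\|$ over the corresponding class of problems.*

*Proof.* The operator $G_0$ is self-adjoint with $0\le G_0\le I$, so it is firmly nonexpansive. The common zeros of $G_0,G_1,\dots$ form $\Omega$. By Remark 2.1, this family belongs to $\mathcal D$ in case (i) and to $\mathcal N$ in case (ii).

Apply Theorem 3.2 or Theorem 3.1 with the weights $\frac12,\frac{\alpha_1}2,\frac{\alpha_2}2,\dots$. The corresponding series is $\Phi/2$. For these weights, the quantities (1.3) are at most $5\Delta_n$ and $2\Gamma_n$. This gives the convergence and the bounds on $\Phi$.

For $z\in H$ and $p=P_\Omega u$ we have

$$\gamma\|Lz\|^2+\sum_{i\ge1}\alpha_i\|G_iz\|^2\le\langle\Phi z,z-p\rangle.$$

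Since $\|(x_n,y_n)-p\|\le6R$, the second estimate in (ii) follows. The lower bounds follow from Theorem 3.3 by taking $A=0$, $B=0$ and $T_i=I$. $\square$

**Remark 3.1.**

(i) The lower bounds concern deterministic algorithms in infinite dimensions. They make no claim about randomized algorithms or about a fixed finite dimension.

(ii) The mappings in Case 3 are discontinuous, which the hypotheses of [9] allow.

(iii) The factor $1-\alpha_1$ for projections cannot simply be removed. If $\alpha_1=1$, one projection solves the problem exactly.

(iv) The constants in the proofs are large, and we have not tried to reduce them.

## 4. EXAMPLES FOR THE MAIN RESULTS

In this section $H$ is infinite-dimensional.

**Example 4.1.** For $N$ equal weights, $\Delta_n=\min\{1,N^2/n^2\}$. By Theorem 3.3, there is an absolute $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, the number of evaluations needed to guarantee $\|Fx\|\le\varepsilon R$ on $\mathcal N$ has order

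$$\frac1\varepsilon+\frac N{\sqrt\varepsilon}.$$

**Example 4.2.** If the whole series could be evaluated in one step, the optimal rates on $\mathcal N$ and $\mathcal D$ would be $1/n$ and $1/\sqrt n$. This is the case $\alpha_1=1$ of Theorem 3.3. The same theorem tells exactly when these rates survive with one term per step:

$$E_n(\mathcal N)=O(1/n)\iff\alpha_i=O(i^{-2}),$$

$$E_n(\mathcal D)=O(1/\sqrt n)\iff\sum_i\alpha_i\sqrt i<\infty.$$

Indeed, $\Delta_n\ge\tau_n\ge n\alpha_{2n}$, while $\alpha_i\le Ki^{-2}$ gives $\Delta_n\le28K/n$. Also, $\sqrt n\,\Gamma_n$ increases to $\sum_i\alpha_i\sqrt i$.

**Example 4.3.** Let $\alpha_i$ be proportional to $i^{-s}$, where $s>1$. Substitution in (1.3) gives Table 1, with constants depending on $s$.

Table 1: Order of the optimal residual after $n$ evaluations

| Exponent | Projections | Nonexpansive | Demicontractive |
|---|---|---|---|
| $s>3$ | $n^{-2}$ | $n^{-1}$ | $n^{-1/2}$ |
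| $s=3$ | $n^{-2}\log^3n$ | $n^{-1}$ | $n^{-1/2}$ |
| $2\le s<3$ | $n^{1-s}$ | $n^{-1}$ | $n^{-1/2}$ |
| $3/2<s<2$ | $n^{1-s}$ | $n^{1-s}$ | $n^{-1/2}$ |
| $s=3/2$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}\log n$ |
| $1<s<3/2$ | $n^{1-s}$ | $n^{1-s}$ | $n^{1-s}$ |

Take $s=2$ and nonexpansive mappings. Truncating the series with error $\varepsilon$ leaves about $1/\varepsilon$ terms, so $1/\varepsilon$ Halpern steps on the truncated series use about $1/\varepsilon^2$ evaluations. The algorithm of Theorem 3.1 uses $O(1/\varepsilon)$, the same order as summing the truncated series once.
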